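# The Minimum Bit Error Rate of a Coherent Femto-caching Cluster to Within 0.52 dB

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tradeoff between file diversity and channel diversity when placement and delivery may use arbitrary codes. One user at a time is served by $N$ helpers over an ergodic block-fading channel. The helpers know the channel, transmit coherently, and share an average power budget. Either the caches are equal and the fading law is symmetric, as in i.i.d. Rayleigh fading, or a total memory budget can be divided freely and the law is arbitrary. We give a convex program whose value is a lower bound on the average bit error rate (BER) of every scheme, including nonlinear coding across files. With long files, this value is approached using $9/8$ times the power, whatever the number of helpers, memory, rate and popularity. Our placement replicates correlated streams on subsets of helpers chosen by water-filling. For a single file and constant gains, it is exactly optimal whenever the number of copies per stream is an integer. At every power, this gives the capacity of the symmetric $N$-relay Gaussian multiple access diamond network at $N-2$ link capacities in a range left open by earlier work.

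## I. Introduction

Caching helpers bring popular files close to wireless users [2]. Their memory has two competing uses: holding more content, and holding the same content in several places so that it can be delivered over a better channel. Song, Song and Choi [1] described this as a tradeoff between file diversity and channel diversity. For whole-file copies, uncoded modulation and selection of the strongest helper, they minimized the average BER of a Rayleigh-fading cluster by a greedy algorithm, provided that the helpers are at least 3 dB stronger than the base station. The tradeoff has also been optimized for randomly located helpers [3] and for cooperative transmission [4], [5].

These studies optimize within a chosen family of schemes, so they do not tell how much channel gain a unit of memory can buy. Even for one file and constant gains, that question is the capacity problem of the Gaussian multiple access diamond network, with the caches acting as the links to the relays. For this network, Marton coding [10] was used in [6]–[8] to correlate the relay signals, and Ozarow's technique [11] gave matching converses for two relays in a range of link capacities [7], [8]. The closest work is that of Saeedi Bidokhti, Kramer and Shamai [9] on $N$ symmetric relays. Their bounds meet in two ranges below a threshold $C_U$, and above the threshold $C_{\rm coop}$ of full cooperation. The range between $C_U$ and $C_{\rm coop}$ was left open. Approximations for more general networks have an additive gap that grows with the number of relays [12], and such a gap says little at low signal-to-noise ratio (SNR).

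We treat the whole range, with fading and many files. Under the assumptions of Section II, our contributions are the following.

- We determine the minimum average BER over all placement and delivery codes to within a power factor $9/8$, which is less than 0.52 dB. The lower bound holds at every file length. The upper bound uses long files and codes each file separately.
- For one file and constant gains, we find the exact minimum total memory whenever the number of copies $t$ given by water-filling is an integer. For equal gains, the cases $t=2,\dots,N-1$ lie in the open range of [9].
- For equal constant gains, we show that uncoded placement needs more power. The guaranteed loss approaches 6 dB with many helpers and a high rate.

Section II gives the model, and Section III formulates the convex program. Section IV presents the placement and the main theorems. Section V treats cases that can be solved exactly, Section VI gives numerical values, and Section VII concludes.

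## II. System Model

A cluster has $N$ helpers. The library $W=(W_1,\dots,W_F)$ consists of independent files of $L$ uniform bits each. File $i$ is requested with probability $q_i>0$, for example according to a Zipf law. Helper $k$ stores $Z_k$, an arbitrary function of the whole library. The placement is fixed before the request and the fading are known.

A requested file is delivered in $n=L/R$ real channel uses, where $R>0$ is a fixed rational number. The user receives
$$Y_j=\sum_{k=1}^N\sqrt{g_{kj}}\,X_{kj}+\xi_j ,$$
where the $\xi_j$ are independent standard normal variables. A complex channel use with known phases is equivalent to two real uses.

The gain vector $g=(g_1,\dots,g_N)\in(0,\infty)^N$ is constant over blocks of a fixed length and i.i.d. across blocks. The helpers and the user know the gains. The input $X_{kj}$ is a function of $Z_k$, the request and the gains. Our converse allows knowledge of future gains, while our scheme uses only the current ones. Every delivery satisfies
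$$\frac1n\sum_{j,k}\mathbb E X_{kj}^2\le P .$$

Fix $P,M>0$. We allow either of two memory constraints.

- *Equal caches.* Each $Z_k$ takes at most $2^{ML}$ values, and the law of $g$ is invariant under permutations of the helpers. This includes the i.i.d. Rayleigh fading of [1].
- *Pooled memory.* A total of $NML$ bits is divided freely among the helpers, and the law of $g$ is arbitrary.

Let $\delta_i$ be the expected fraction of bits of file $i$ that the user gets wrong. We define $\bar p_e^{\,*}(P)$ as the infimum of $\sum_iq_i\delta_i$ over all $L$ and all placement and delivery codes.

The cluster communication of [1] is one admissible scheme. We also permit file splitting, lossy compression, channel coding and joint transmission. If a base station serves some files separately, as in [1], our results apply to the remaining files.

Information is measured in nats. We write $h$ for differential entropy and $h_b$ for binary entropy.

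## III. Problem Formulation

The formulation rests on an inequality that limits the coherent gain of a helper by the information it holds.

**Lemma 1.** Let $Z=(Z_1,\dots,Z_N)$ take finitely many values, let $V$ be a random vector, and let $\xi$ be standard normal and independent of $(Z,V)$. Let $X_k$ be a function of $Z_k$ and $Y=\sum_k\sqrt{g_k}X_k+\xi$. Put $r=I(Z;Y|V)$ and $c_k=I(Z_k;Y|V)$. Then
$$2\sinh r\le\sum_{k=1}^N\sqrt{g_k\,\mathbb E[X_k^2]\,(1-e^{-2c_k})}. \tag{1}$$

*Proof:* See Appendix A.

The proof uses monotone transport to a Gaussian variable, in the manner of Talagrand [14]. Transport arguments were applied to relay channels in [15]. For equal received powers and $c_k=r/N$, equality in (1) gives the feedback sum capacity of the symmetric Gaussian multiple access channel, which was established by a different method in [13].

For a gain vector $g$, a power $p\ge0$ and a rate $r\ge0$, define
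$$\Psi_g(p,r)=\min\Big\{\sum_kc_k-r:\ 0\le c_k\le r,\ \ 4\sinh^2r\le p\sum_kg_k(1-e^{-2c_k})\Big\},$$
with value $+\infty$ if the constraints cannot be met. Next, define
$$D_g(p,r)=\sup_{0\le\theta\le1}\Psi_g\Big(\theta p,\ \tfrac12\ln(1-\theta+\theta e^{2r})\Big). \tag{2}$$
This will bound the memory needed per channel use in excess of the rate. Lemma 3 below evaluates it.

Allocating power and rate over the fading states gives the memory function
$$\Phi(P,r)=r+\inf\big\{\mathbb E\,D_g(p(g),r(g)):\ \mathbb E\,p(g)\le P,\ \mathbb E\,r(g)=r\big\}, \tag{3}$$
where the infimum is over measurable nonnegative policies $p(g),r(g)$.

A BER of $\delta\le1/2$ requires the information rate $\varrho(\delta)=R(\ln2-h_b(\delta))$. We therefore consider
$$\mathbf P:\qquad B(P)=\inf_{\delta\in[0,1/2]^F}\ \sum_{i=1}^Fq_i\delta_i$$
subject to
$$\sum_{i=1}^F\Phi\big(P,\varrho(\delta_i)\big)\le NMR\ln2. \tag{4}$$

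**Lemma 2.** The functions $\Psi_g^+=\max\{\Psi_g,0\}$ and $D_g$ are jointly convex and lower semicontinuous in $(p,r)$, nonnegative, nondecreasing in $r$, and nonincreasing in $p$. The function $\Phi(P,\cdot)$ is convex and nondecreasing. Hence $\mathbf P$ is a convex program.

*Proof:* See Appendix B.

## IV. Optimal Caching Placement

We first solve the problem for one fading state. Write $s=e^{2r}-1$ for the received SNR that rate $r$ requires.

**Lemma 3 (Water-filling).** If $s\le p\max_kg_k$, then $D_g(p,r)=0$. If $s>p\sum_kg_k$, then $D_g(p,r)=\infty$. Otherwise, there are $\sigma\in(0,s]$ and $w>0$ such that
$$x_k=\min\Big\{1,\ \frac{(g_k/w-1)^+}{\sigma}\Big\},\qquad t=\sum_kx_k \tag{5}$$
satisfy
$$\sum_k\frac{(1+\sigma)x_k}{1+\sigma x_k}\,g_k=\frac sp,\qquad t\ge1,\qquad (t-1)(s-\sigma)=0. \tag{6}$$
For any such $\sigma$ and $w$,
$$D_g(p,r)=\frac12\sum_k\ln(1+\sigma x_k)-\frac12\ln(1+\sigma). \tag{7}$$

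*Proof:* See Appendix C.

Algorithm 1 turns this solution into a placement. The number $x_k$ is the share of the streams held by helper $k$, and $t$ is the mean number of copies of a stream.

> **Algorithm 1: Placement for one state $(g,p,r)$ with $D_g(p,r)<\infty$**
>
> 1. If $s\le p\max_kg_k$, store the data in the strongest helper, set $t=1$, and stop.
> 2. Find $\sigma,w,x$ from (5) and (6). Put $b_k=g_k/(1+\sigma x_k)$ and $b(T)=\sum_{k\in T}b_k$.
> 3. Lay half-open intervals of lengths $x_1,\dots,x_N$ end to end. Let $T$ be the set of indices of the intervals hit by a uniformly shifted copy of $\mathbb Z$, and let $\pi$ be the law of $T$.
> 4. Generate one Gaussian codebook for each $T$ with $\pi_T>0$. Represent the data by codewords $(U_T)$, one from each codebook, whose empirical covariance is close to
> $$K=\frac{s}{1+\sigma}\big(\operatorname{diag}\pi+\sigma\pi\pi^{\mathsf T}\big).$$
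> 5. Helper $k$ stores an index of the waveform $\sum_{T\ni k}b_kU_T/b(T)$. On request, it sends this waveform divided by $\sqrt{g_k}$.

Step 3 is systematic sampling, used for caching in [16]. Step 4 is Marton coding, and for $t=1$ the construction is the Gaussian scheme of [7]–[9]. Indexing data by subsets of caches is familiar from [17]. Here the streams are both correlated and replicated. The correlation increases the received power, and it also makes the streams in one cache cheaper to store together.

Call $(r,c,u)\in\mathbb R_+\times\mathbb R_+^N\times\mathbb R_+^N$ *attainable* if, for every $\epsilon>0$ and all large $n$, the channel with unit gains has a length-$n$ code with the following properties. It has at least $e^{n(r-\epsilon)}$ messages and maximal error probability at most $\epsilon$. The waveform of helper $k$ takes at most $e^{n(c_k+\epsilon)}$ values, each of energy at most $n(1+\epsilon)u_k$.

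**Lemma 4.** If $D_g(p,r)<\infty$, Algorithm 1 gives an attainable triple $(r,c,u)$ with
$$\sum_kc_k=r+D_g(p,r),\qquad\sum_k\frac{u_k}{g_k}\le\kappa(t)\,p,$$
where, for $m=\lfloor t\rfloor$,
$$\kappa(t)=1+\frac{(t-m)(m+1-t)}{m(m+1)}\le\frac98 .$$

*Proof:* See Appendix D.

Under fading, a file is cut into parts, one for each quantized state. Each part is placed by Algorithm 1 and sent in the blocks where its state occurs. The placement thus depends only on the law of the fading.

**Theorem 1 (Converse for All Codes).** In the model of Section II, every code with power $P$ satisfies (4), with $\delta_i$ replaced by $\min\{\delta_i,1/2\}$. This holds for every file length.

*Proof:* See Appendix E.

**Theorem 2 (Optimality to Within 9/8).** In the model of Section II, let $\delta\in[0,1/2]^F$ satisfy (4), and let $\epsilon>0$. For sufficiently long files there is a code with power $9P/8$ and BERs at most $\delta_i+\epsilon$, in which each file is coded separately. Consequently,
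$$\boxed{\ \bar p_e^{\,*}(9P/8)\ \le\ B(P)\ \le\ \bar p_e^{\,*}(P).\ }$$
If, for every file, the infimum in (3) is approached by policies with $\kappa(t)\le\kappa_0$ in almost every state, then $9/8$ can be replaced by $\kappa_0$.

*Proof:* See Appendix F.

**Remark 1.** By Lemma 2, the least BER that $\mathbf P$ allows a file is a convex nonincreasing function of the memory given to it. If memory is assigned in equal quanta, the greedy rule of [1] therefore solves the discretized program: give each quantum to the file whose weighted BER decreases most.

## V. Characterization of Optimal Caching Placement

Since $\kappa(t)=1$ at integers, the gap closes in several cases.

### A. Placement without repetition

Let $C_{\rm sel}(P)=\sup\mathbb E\,\frac12\ln(1+p(g)\max_kg_k)$, where the supremum is over $\mathbb E\,p(g)\le P$. This is the capacity obtained by always selecting the strongest of all $N$ helpers.

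**Proposition 1.** If $R\ln2<C_{\rm sel}(P)$ and $NM<F$, then
$$\bar p_e^{\,*}(P)=\sum_iq_i\delta_i,\qquad\delta_i=\frac1{1+e^{q_i/\lambda}},$$
where $\lambda>0$ is determined by $\sum_i(\ln2-h_b(\delta_i))=NM\ln2$.

*Proof:* For $r\le R\ln2$ there is a policy with $e^{2r(g)}-1\le p(g)\max_kg_k$ in every state. It has $D_g=0$ and $t=1$. Hence $\Phi(P,r)=r$, and Theorem 2 applies with $\kappa_0=1$. The optimality conditions for $\mathbf P$ are then $q_i=\lambda\ln((1-\delta_i)/\delta_i)$. ∎

Thus selection diversity costs no memory once files can be split across fading blocks. Repetition is needed only for the coherent gain beyond selection.

### B. Doubly and $t$-fold caching placement

Consider one file and constant gains. Memory is now measured in nats per channel use. Delivery is *reliable* if the BER tends to zero along a sequence of codes whose rate, memory and power tend to the stated values. The codes of Lemma 4 also have vanishing block error probability, so the next result holds under either criterion.

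**Proposition 2 (Exact Optimality of $t$-fold Caching).**

(a) With constant gains and pooled memory, reliable delivery at rate $r$ and power $P$ needs total memory at least $r+D_g(P,r)$. This amount suffices if it is finite and Algorithm 1 gives an integer $t$.

(b) Let all gains equal one, and let each helper have memory $c$ and power $P/N$. Every reliable rate $r$ satisfies
$$4\sinh^2r\le NP(1-e^{-2c}). \tag{8}$$
For every $t\in\{1,\dots,N\}$ and $s>0$, the capacity is exactly $\frac12\ln(1+s)$ at
$$c=\frac12\ln\Big(1+\frac{ts}N\Big),\qquad P=\frac{s(ts+N)}{tN(1+s)}. \tag{9}$$

*Proof:* For constant gains, $\Phi(P,r)=r+D_g(P,r)$. Part (a) follows from Theorem 1, lower semicontinuity and Lemma 4.

Taking $\theta=1$ in (2) and using the concavity of $1-e^{-2c}$ gives (8). At (9), both sides of (8) equal $s^2/(1+s)$ when $r=\frac12\ln(1+s)$. The choice $\sigma=s$, $x_k=t/N$ satisfies (5) and (6), so Lemma 4 attains this rate. Time sharing over cyclic shifts of the helpers equalizes their powers. ∎

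For each $P$ and $t$, the second equation in (9) has exactly one solution $s>0$, and the resulting $c$ increases with $t$. The cases $t=1$ and $t=N$ are the thresholds $C_U$ and $C_{\rm coop}$ of [9]. The other $N-2$ points lie strictly between them. For $t=2$, every stream is cached twice, which is a coded counterpart of the doubly caching placement of [1].

### C. Uncoded caching placement

**Proposition 3.** Let all gains equal one, and let each helper store a subset of the bits of one file. With any delivery code, reliable delivery at rate $r$ with total memory $C$ and power $P$ requires
$$CP\ge2(e^r-1)^2 .$$

*Proof:* See Appendix G.

At (9), with $t$ and $s$ fixed, $CP=NcP$ tends to $2\sinh^2r$ as $N\to\infty$. In this limit, uncoded placement with the same memory needs at least $4/(1+e^{-r})^2$ times the optimal power. This factor tends to $4$, or 6 dB, as the rate grows.

## VI. Numerical Results

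Table I evaluates Propositions 2 and 3 for $N=10$, unit gains and one bit per real channel use, so that $s=3$. The power gain $s/P$ is measured relative to a single helper.

**Table I. Power gain for a given total memory**

| Copies per stream $t$ | Total memory (files) | Optimal gain | Upper bound for uncoded placement |
|:-:|:-:|:-:|:-:|
| 1 | 1.89 | 3.08 | 1.97 |
| 2 | 3.39 | 5.00 | 3.53 |
| 3 | 4.63 | 6.32 | 4.82 |
| 5 | 6.61 | 8.00 | 6.88 |

For unequal gains, take $g=(4,3,2,1)$, $s=3$ and $P=3/8$. Then $\sigma=3$ and $w=1$ give $x=(1,\frac23,\frac13,0)$ and $t=2$. One stream is placed on helpers $\{1,2\}$ and another on $\{1,3\}$. The minimum total memory is exactly $\ln24/\ln4\approx2.29$ files. Whole-file replication needs three copies, because the two strongest helpers provide a gain of only $7<s/P$.

## VII. Conclusion

We determined the minimum average BER of a coherent femto-caching cluster to within 0.52 dB, for long files, known ergodic fading and an average power budget. The result covers equal caches under symmetric fading and pooled memory under any fading law. In this model, separate coding of files, water-filling over helpers and a convex allocation of memory are nearly optimal among all codes.

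The only loss comes from rounding the number of copies of a stream. We do not determine the exact optimum at noninteger $t$, which includes the unresolved range of the two-relay network in [7], [8].

## Appendix A: Proof of Lemma 1

Put $S=\sum_k\sqrt{g_k}X_k$, and first condition on a value of $V$. Let $\varphi$ and $Q$ be the standard normal density and tail function. Define $\Lambda$ by
$$Q(\Lambda(y))=\mathbb E\,Q(y-S).$$
The map $\Lambda$ is smooth and increasing, and $|\Lambda(y)-y|\le\max|S|$. The variable $G=\Lambda(Y)$ is standard normal.

The function $\varphi\circ Q^{-1}$ is concave, since its second derivative is $-1/(\varphi\circ Q^{-1})$. By Jensen's inequality, the density of $Y$ satisfies
$$\varphi(\Lambda(y))\Lambda'(y)=\mathbb E\,\varphi(y-S)\le\varphi(\Lambda(y)).$$
Hence $0<\Lambda'\le1$. Put $\ell=-\ln\Lambda'(Y)\ge0$. A change of variables gives
$$\mathbb E\,\ell=h(Y)-h(G)=I(Z;Y).$$

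Gaussian integration by parts applies to $\Lambda$ and $\Lambda^{-1}$, because both are increasing and grow linearly. It yields
$$\mathbb E[YG]=\mathbb E[\Lambda^{-1}(G)\,G]=\mathbb E\,e^{\ell},\qquad\mathbb E[\xi G]=\mathbb E[\xi\,\Lambda(S+\xi)]=\mathbb E\,e^{-\ell}.$$
Subtracting gives $\mathbb E[SG]=2\,\mathbb E\sinh\ell$. Now average over $V$. Since $\sinh$ is convex on $[0,\infty)$,
$$\mathbb E[SG]\ge2\sinh r. \tag{A.1}$$

The variable $G$ is standard normal for every value of $V$, so it is independent of $V$. Therefore
$$I(X_k;G)\le I(Z_k,V;G)=I(Z_k;G|V)=c_k.$$
Every estimate of $G$ from $X_k$ thus has mean squared error at least $e^{-2c_k}$. Applying this to the best multiple of $X_k$ gives
$$(\mathbb E[X_kG])^2\le\mathbb E[X_k^2]\,(1-e^{-2c_k}).$$
Substitution in (A.1) proves (1). ∎

## Appendix B: Proof of Lemma 2

The last constraint in $\Psi_g$ can be written as
$$2\sinh r\le\Big(p\sum_kg_k(1-e^{-2c_k})\Big)^{1/2}.$$
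The left side is convex. The right side is the geometric mean of two nonnegative concave functions, so it is concave. The feasible set of $(p,r,c)$ is therefore convex, and so is $\Psi_g$. The constraints are closed and $0\le c_k\le r$, so $\Psi_g(p,r)$ is lower semicontinuous jointly in $(g,p,r)$. Increasing $p$ only enlarges the feasible set.

The function $\Psi_g^+(p,\cdot)$ is convex, nonnegative and zero at $r=0$. It is therefore nondecreasing.

The term $\theta=0$ in (2) is zero, so $\Psi_g$ may be replaced there by $\Psi_g^+$. Since $\frac12\ln(1-\theta+\theta e^{2r})$ is convex and nondecreasing in $r$, all the stated properties pass to $D_g$.

Averaging two policies shows that $\Phi(P,\cdot)$ is convex. It is nonnegative and vanishes at zero, so it is nondecreasing. Finally, $\varrho$ is convex, so (4) is a convex constraint. ∎

## Appendix C: Proof of Lemma 3

The case $s=0$ is immediate. For $s>0$ and $\theta>0$, substitute
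$$\sigma=\theta s,\qquad y_k=(1-e^{-2c_k})\frac{1+\sigma}{\sigma}$$
in (2). The constraints become
$$y\in\mathcal Y=\Big\{y\in[0,1]^N:\ p\sum_kg_ky_k\ge s\Big\},$$
and this set does not depend on $\sigma$. If $s>p\sum_kg_k$, it is empty and $D_g=\infty$. Otherwise,
$$2D_g(p,r)=\max_{0\le\sigma\le s}\ \min_{y\in\mathcal Y}J(y,\sigma),$$
where
$$J(y,\sigma)=(N-1)\ln(1+\sigma)-\sum_k\ln\big(1+\sigma(1-y_k)\big).$$
If $s\le p\max_kg_k$, the indicator vector of the strongest helper is feasible and makes $J$ identically zero. Hence $D_g=0$.

In the remaining case, put $x_k=y_k/(1+\sigma(1-y_k))$ and $t=\sum_kx_k$. Then $y_k=(1+\sigma)x_k/(1+\sigma x_k)$, and $J/2$ equals the right side of (7). Differentiation gives
$$\frac{\partial J}{\partial\sigma}=\frac{t-1}{1+\sigma},\qquad\frac{\partial J}{\partial y_k}=\frac{\sigma(1+\sigma x_k)}{1+\sigma}. \tag{C.1}$$
For fixed $y$, the sum $t$ is nonincreasing in $\sigma$, so $J$ is quasiconcave in $\sigma$. It is also continuous and convex in $y$. Both domains are compact and convex, so Sion's minimax theorem gives a saddle point $(y,\sigma)$.

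Every $y\in\mathcal Y$ has $\sum_ky_k>1$. The first derivative in (C.1) is therefore positive at zero, and the saddle point has $\sigma>0$. Maximality in $\sigma$ gives $t\ge1$, with $t=1$ unless $\sigma=s$.

The second derivative in (C.1) is positive, so the gain constraint in $\mathcal Y$ is tight. Its multiplier is positive because $y\ne0$. The Karush–Kuhn–Tucker conditions then say that, for some $w>0$, each $1+\sigma x_k$ equals $g_k/w$ clipped to $[1,1+\sigma]$. This proves (5) and (6).

Conversely, (5) and (6) imply minimality in $y$ by convexity, and maximality in $\sigma$ by (C.1). Every solution is thus a saddle point, which proves (7). ∎

## Appendix D: Proof of Lemma 4

If $s\le p\max_kg_k$, use a point-to-point Gaussian code at the strongest helper, with $c_k=r$ and $u_k=s$. Assume from now on that the algorithm passes Step 1.

*Streams.* Step 3 gives $\Pr(k\in T)=x_k$ and $|T|\in\{\lfloor t\rfloor,\lceil t\rceil\}$. In particular, $T$ is never empty. Let $U=(U_T)$ be centered Gaussian with the nonsingular covariance $K$. Then $S=\sum_TU_T$ has variance $s$, and $\operatorname{Cov}(U_T,S)=s\pi_T$.

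Put $Y=S+\xi$ and $\tilde Y=\sqrt{\sigma/s}\,S+\xi$. Then $I(U;Y)=r$, and
$$\operatorname{Cov}(U|\tilde Y)=\frac{s}{1+\sigma}\operatorname{diag}\pi.$$
The streams are thus independent given $\tilde Y$. By the matrix determinant lemma, a collection $\mathcal J$ of streams of total weight $x$ satisfies
$$I(U_{\mathcal J};\tilde Y)=\tfrac12\ln(1+\sigma x). \tag{D.1}$$

Number the streams $U_1,U_2,\dots$, and let $\mathcal J_k$ be those whose set contains $k$. Define
$$c_k=h(U_{\mathcal J_k})-\sum_{l\in\mathcal J_k}h(U_l|U^{l-1},Y),\qquad u_k=\mathbb E\Big(\sum_{T\ni k}\frac{b_kU_T}{b(T)}\Big)^2,$$
with $c_k=u_k=0$ if $\mathcal J_k$ is empty. We first show that $(r,c,u)$ is attainable.

*Coding.* Fix a small $\zeta>0$, and then $\eta>0$ much smaller than $\zeta$. Constants in $O(\cdot)$ depend only on $K$ and $N$. For each $l$, draw $\lfloor e^{nR_l}\rfloor$ independent codewords, i.i.d. from the law of $U_l$, where
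$$R_l=h(U_l)-h(U_l|U^{l-1},Y)-\zeta .$$
This rate is positive for small $\zeta$, because $U_l$ is correlated with $Y$.

Call a tuple of sequences typical if its empirical second moments are entrywise within $\eta$ of the true ones. For a full tuple together with an output, apply this definition to $(U,Y-\sum_lU_l)$. Gaussian log-densities are affine in these moments. On typical sets, all normalized negative log-densities are therefore within $O(\eta)$ of the corresponding entropies.

Let $\mathcal A$ be the set of index tuples whose codewords are typical, and define $\mathcal A_k$ in the same way for the streams in $\mathcal J_k$. Comparing joint and product densities gives, for large $n$,
$$\mu:=\mathbb E|\mathcal A|\ge e^{n(r-O(\zeta))},\qquad\mathbb E|\mathcal A_k|\le e^{n(c_k+O(\eta))}. \tag{D.2}$$

The waveforms in Step 5 add up to $\sum_lU_l$. The decoder looks for the unique index tuple that is typical with the output. Fix a transmitted tuple and condition on its membership in $\mathcal A$. By Chebyshev's inequality, it is typical with the output with probability tending to one.

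Consider a tuple that differs from it exactly on a nonempty set $\mathcal B$ of streams. Its codewords on $\mathcal B$ are independent of the transmitted codewords and the output. It is accepted with probability at most
$$\exp\Big(-n\Big[\sum_{l\in\mathcal B}h(U_l)-h(U_{\mathcal B}|U_{\mathcal B^c},Y)-O(\eta)\Big]\Big).$$
The chain rule gives $h(U_{\mathcal B}|U_{\mathcal B^c},Y)\le\sum_{l\in\mathcal B}h(U_l|U^{l-1},Y)$. The union bound over these tuples is therefore at most $e^{-n(\zeta-O(\eta))}$, which tends to zero.

Let $\mathcal G\subseteq\mathcal A$ consist of the tuples whose error probability is at most $\zeta$. By Markov's inequality, $\mathbb E|\mathcal G|=(1-o(1))\mu$. For every realization of the codebooks, $\mathcal G$ is a Gaussian channel code of power at most $s+O(\eta)$. Fano's inequality thus gives $|\mathcal G|\le e^{n(r+O(\zeta))}$. It follows that
$$\Pr(|\mathcal G|\ge\mu/2)\ge e^{-O(\zeta)n}.$$

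By (D.2), for a sufficiently large constant $A$, the probability that some $|\mathcal A_k|$ exceeds $e^{n(c_k+A\zeta)}$ is smaller than this. Hence there are codebooks with $|\mathcal G|\ge\mu/2$ and $|\mathcal A_k|\le e^{n(c_k+A\zeta)}$ for all $k$.

Use $\mathcal G$ as the message set. The waveform of helper $k$ is determined by an element of $\mathcal A_k$, and typicality bounds its energy. Since $\zeta$ is arbitrary, $(r,c,u)$ is attainable.

*Memory.* If $\sigma=s$, the streams are independent given $Y$. Then (D.1) gives $c_k=\frac12\ln(1+sx_k)$, and (7) gives $\sum_kc_k=r+D_g(p,r)$.

Otherwise $t=1$, and every $T$ is a singleton. Using independence given $\tilde Y$,
$$\sum_kc_k=r+\sum_lh(U_l)-h(U)=r+\sum_lI(U_l;\tilde Y)-I(U;\tilde Y).$$
By (D.1) and (7), this again equals $r+D_g(p,r)$.

*Power.* Put $a_{kT}=b_k/b(T)$. The Cauchy–Schwarz inequality gives
$$u_k=\frac s{1+\sigma}\Big[\sum_{T\ni k}\pi_Ta_{kT}^2+\sigma\Big(\sum_{T\ni k}\pi_Ta_{kT}\Big)^2\Big]\le\frac{s(1+\sigma x_k)}{1+\sigma}\sum_{T\ni k}\pi_Ta_{kT}^2 .$$
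The first equation in (6) reads $s/(1+\sigma)=p\,\mathbb E\,b(T)$. Hence
$$\sum_k\frac{u_k}{g_k}\le\frac s{1+\sigma}\sum_T\pi_T\sum_{k\in T}\frac{b_k}{b(T)^2}=p\;\mathbb E[b(T)]\;\mathbb E\Big[\frac1{b(T)}\Big].$$

By (5), helpers with $0<x_k<1$ all have $b_k=w$. Helpers with $x_k=1$ belong to every $T$ and have $b_k\ge w$. Thus, for some $\beta\ge mw$, the variable $b(T)$ equals $\beta+w$ with probability $f=t-m$ and equals $\beta$ otherwise. Therefore
$$\mathbb E[b(T)]\,\mathbb E\Big[\frac1{b(T)}\Big]=1+\frac{f(1-f)w^2}{\beta(\beta+w)}\le\kappa(t).$$
Finally, $f(1-f)\le1/4$ and $m\ge1$ give $\kappa(t)\le9/8$. ∎

## Appendix E: Proof of Theorem 1

Replace $\delta_i$ by $\min\{\delta_i,1/2\}$, and relabel the files so that $\delta_1\le\dots\le\delta_F$. Run the $F$ deliveries in this order, from the same caches, with independent fading and noise. Index their channel uses by $j=1,\dots,Fn$.

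*A bound for fixed gains.* Condition on all the gains, and put
$$p_j=\sum_k\mathbb EX_{kj}^2,\qquad r_j=I(Z;Y_j|Y^{j-1}).$$
Following Ozarow's use of an auxiliary output [11], choose numbers $\theta_j\in[0,1]$ and independent standard normal variables $\xi'_j$. Define
$$\tilde Y_j=\sqrt{\theta_j}\,Y_j+\sqrt{1-\theta_j}\,\xi_j',\qquad\tilde r_j=I(Z;\tilde Y_j|\tilde Y^{j-1}),\qquad c_{kj}=I(Z_k;\tilde Y_j|\tilde Y^{j-1}).$$
Then $0\le c_{kj}\le\tilde r_j$. Apply Lemma 1 to the inputs $\sqrt{\theta_j}X_{kj}$, followed by the Cauchy–Schwarz inequality. With $g_j$ denoting the gain vector at use $j$, this gives
$$\sum_kc_{kj}-\tilde r_j\ge\Psi_{g_j}(\theta_jp_j,\tilde r_j). \tag{E.1}$$

We have $h(\tilde Y_j|\tilde Y^{j-1})\ge h(\tilde Y_j|Y^{j-1})$. The conditional entropy power inequality [18] gives
$$e^{2h(\tilde Y_j|Y^{j-1})}\ge\theta_je^{2h(Y_j|Y^{j-1})}+2\pi e(1-\theta_j).$$
Consequently,
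$$\tilde r_j\ge\tfrac12\ln(1-\theta_j+\theta_je^{2r_j}). \tag{E.2}$$

Write $\tilde Y$ for the whole auxiliary sequence. Since $\sum_kH(Z_k|\tilde Y)\ge H(Z|\tilde Y)$ and $H(Z)\ge\sum_jr_j$,
$$NML\ln2\ge\sum_kI(Z_k;\tilde Y)+H(Z)-I(Z;\tilde Y)\ge\sum_j\Big(r_j+\sum_kc_{kj}-\tilde r_j\Big).$$

If $D_{g_j}(p_j,r_j)=0$, take $\theta_j=0$, which makes $c_{kj}=\tilde r_j=0$. Otherwise, choose values of $\theta_j$ at which the expression in (2) is positive and approaches its supremum. By (E.1), (E.2) and the monotonicity of $\Psi_g^+$, that expression is a lower bound on $\sum_kc_{kj}-\tilde r_j$. Hence
$$NML\ln2\ge\sum_j\big(r_j+D_{g_j}(p_j,r_j)\big). \tag{E.3}$$

*Averaging over the gains.* For file $i$, choose $j$ uniformly among its $n$ uses. Put
$$\bar r_i=\mathbb E\,r_j,\qquad p(g)=\mathbb E[p_j|g_j=g],\qquad r(g)=\mathbb E[r_j|g_j=g].$$
This policy is admissible in (3) at rate $\bar r_i$. Taking expectations in (E.3) and applying Jensen's inequality to $D_g$ yields
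$$NMR\ln2\ge\sum_i\Phi(P,\bar r_i). \tag{E.4}$$

*Coding across files.* One delivery may reveal information about later files, so $\bar r_i$ need not be at least $\varrho(\delta_i)$. However, the first $m$ deliveries provide estimates of the first $m$ files. The library bits are independent of each other and of the gains. Data processing and the bitwise Fano inequality therefore give
$$n\sum_{i\le m}\bar r_i=I(W;Y^{mn}\,|\,\text{gains})\ge L\sum_{i\le m}\big(\ln2-h_b(\delta_i)\big)=n\sum_{i\le m}\varrho(\delta_i).$$

The sequence $\varrho(\delta_i)$ is nonincreasing, so it is weakly majorized by $(\bar r_i)$. It is thus bounded coordinatewise by a doubly stochastic image of $(\bar r_i)$ [19]. Since $\Phi(P,\cdot)$ is convex and nondecreasing,
$$\sum_i\Phi(P,\varrho(\delta_i))\le\sum_i\Phi(P,\bar r_i).$$
Together with (E.4), this proves (4). ∎

## Appendix F: Proof of Theorem 2

Fix a file, put $r=\varrho(\delta_i)$, and let $\eta>0$ be small. Choose a policy within $\eta$ of the infimum in (3). For almost every $g$, Lemma 4 provides an attainable triple with rate $r(g)$, total memory $r(g)+D_g(p(g),r(g))$, and transmit power at most $9p(g)/8$.

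Attainability is preserved when the rate is lowered or when memories and powers are raised. For almost every $g$, there is thus an attainable triple with rational entries that loses at most $\eta$ in each of these three quantities. Select the first such triple in a fixed enumeration. This selection is measurable.

Keep finitely many of the triples and replace the others by silence, losing at most $\eta$ of expected rate. The states now fall into finitely many classes.

For a class of probability $\alpha>0$, use a code for its triple with length $\lfloor(1-\eta)\alpha n\rfloor$ and arbitrarily small error probability. Each helper stores the index of its waveform. Whenever the class occurs, helper $k$ sends the next symbol divided by the current $\sqrt{g_k}$.

By the law of large numbers, all codewords are completed within $n$ uses with probability tending to one. The blocks are i.i.d., so the gains at each occurrence of a class have the conditional law of $g$ given that class. The scheme therefore has

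- rate at least $r-O(\eta)$;
- total memory at most $\Phi(P,r)+O(\eta)$;
- expected power at most $9P/8+O(\eta)$.

For equal caches, divide the delivery into $N$ segments and shift the helper labels cyclically from one segment to the next. By symmetry of the fading law, the rate and power are unchanged, and every helper uses the same amount of memory.

Do this for every file, and remain silent during a fraction $\sqrt\eta$ of each delivery. For small $\eta$, the power is then at most $9P/8$, and (4) ensures that the memory constraint holds.

The binary rate-distortion theorem [18] describes a long file with BER arbitrarily close to $\delta$ using $\ln2-h_b(\delta)$ nats per bit. Apply it at the available rate and send the description with the code above. As $\eta\to0$, the resulting BER tends to at most $\delta_i$.

The same proof works with $\kappa_0$ in place of $9/8$. The lower bound on $\bar p_e^{\,*}(P)$ is Theorem 1. ∎

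## Appendix G: Proof of Proposition 3

Reliability implies that only $o(n)$ bits are stored nowhere, and we disregard them. Let $V_t$ be the bits stored by more than $t$ helpers. Let $nr_t$ be the entropy of the other stored bits. For the noiseless received sequence $S=\sum_kX_k$, put
$$s_t=\frac1n\,\mathbb E\big\|S-\mathbb E[S|V_t]\big\|^2.$$
Then $r_0=s_0=0$ and $r_N=r+o(1)$.

Expand each waveform in the Walsh basis of the file bits, with vector coefficients $\hat X_k(A)$. If the least replicated bit in a nonempty set $A$ has $t$ copies, at most $t$ of these coefficients are nonzero. Hence
$$\|\hat S(A)\|^2\le t\sum_k\|\hat X_k(A)\|^2.$$
The sum of $\|\hat S(A)\|^2$ over such sets is $n(s_t-s_{t-1})$. By Parseval's identity,
$$P+o(1)\ge\sum_{t=1}^N\frac{s_t-s_{t-1}}t,$$
and the right side is nondecreasing in each of $s_1,\dots,s_N$.

Conditioning on $V_t$, the bitwise Fano inequality and the Gaussian maximum entropy bound give $s_t\ge e^{2r_t}-1-o(1)$. Define $\nu(v)=t$ for $r_{t-1}<v\le r_t$. Then
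$$P+o(1)\ge\int_0^{r_N}\frac{2e^{2v}}{\nu(v)}\,dv,\qquad C+o(1)\ge\int_0^{r_N}\nu(v)\,dv .$$
The Cauchy–Schwarz inequality gives $CP\ge2\big(\int_0^re^v\,dv\big)^2=2(e^r-1)^2$. ∎
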